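# The Parallel Depth of b-Suitor with Random Weights: Tight Bounds up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many synchronous rounds the b-SUITOR algorithm needs on the worst simple graph with $n$ vertices, when the edge weights are drawn independently from one continuous distribution. Up to factors polylogarithmic in $n$, the answer is $\min\{\sqrt\kappa,\,n^{1/3}\}$, where $\kappa=\max_v\min\{b(v),\deg(v)-b(v)\}$. The same holds for the MCE algorithm for b-EDGE COVER. The lower bound applies to every distributed algorithm that returns the greedy b-MATCHING, and it disproves the polylogarithmic depth bound stated for general $b$ by Khan, Pothen and Ferdous. We also show that, with unrestricted capacities, computing the greedy b-MATCHING for a random edge order is hard for the comparator circuit class CC under randomized reductions. Thus greedy b-MATCHING, unlike greedy MATCHING, is not made shallow by a random order.**

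***Keywords*—b-MATCHING; b-EDGE COVER; Parallel Depth; Random Greedy Algorithms.**

## I. INTRODUCTION

We study how much concurrency random edge weights give to greedy algorithms with degree constraints. A b-MATCHING has at most $b(v)$ edges at each vertex $v$, and a b-EDGE COVER has at least $b(v)$. The GREEDY algorithm scans the edges from heaviest to lightest and keeps each edge that fits, which gives a $1/2$-approximate b-MATCHING.

The b-SUITOR algorithm [9], an extension of SUITOR [10], finds the same edges by concurrent proposals. Khan, Pothen and Ferdous [8] run it with capacities $\deg(v)-b(v)$ and take the complement. This is their MCE algorithm, a 2-approximation for b-EDGE COVER.

With adversarial weights these algorithms can be sequential, so their speed is usually explained through random weights. For $b=1$, Blelloch, Fineman and Shun [2] proved that $O(\log^2 n)$ rounds then suffice on every graph, and Fischer and Noever [5] improved this to $O(\log n)$. Section VI of [8] sketches a reduction to this case and states the depth $O(\log\Delta\log\sum_v b(v))$ for all $b$, where $\Delta$ is the maximum degree.

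In that reduction the copies of an edge share one weight, and only one copy may be matched, so the theorem of [2] does not apply. Bakhshan, Grosu, Reinstädtler and Schulz [1] recently noted that no analogue of the round bounds of [2], [5] is known with capacities. They bound the rounds of their own algorithm by the number of edges, and leave a tighter bound open.

We settle the question for simple graphs, up to polylogarithmic factors. First, we construct graphs with uniform capacity $b$ and $O(b^{3/2})$ vertices on which $\Omega(\sqrt{b/\log b})$ rounds are needed (Theorem 3.2). This applies to b-SUITOR, to the algorithm of [1], and to any other algorithm that computes the greedy b-MATCHING by messages between neighbors. Hence the bound stated in [8] for general $b$ is false. The theorem of [8] for $b=1$ is unaffected, and so are approximation algorithms that return other b-MATCHINGS, such as [6].

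Our main result is a matching upper bound. On every simple graph, synchronous b-SUITOR and MCE stop within $\min\{\sqrt{\kappa+1},n^{1/3}\}\log^{O(1)}n$ rounds with high probability (Theorem 4.5). Thus b-SUITOR is nearly optimal among distributed algorithms for its output. Finally, a polylogarithmic depth algorithm of any kind for this output would place CC in randomized NC (Theorem 5.1).

Several ingredients have precedents. We borrow from [2] the idea of processing the order in windows. The fixed point iteration and the nonexpansiveness property in Section II come from the theory of stable matchings and comparator networks [4], [11], [12]. Our lower bound spaces its layers just beyond their random fluctuations, as Karp, Upfal and Wigderson [7] do for partition matroids.

The upper bound needs two further ideas. We prove that only a small fraction of the unsaturated neighbors of a vertex can be about to saturate. We then count chains of errors with weights that reflect how many errors are needed to sustain each one.

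Section II gives the background. Sections III and IV prove the lower and upper bounds, Section V proves the hardness result, and Section VI concludes.

## II. BACKGROUND

The input is a simple graph with capacities $0\le b(v)\le\deg(v)$. Replacing $b$ by $\deg-b$ does not change $\kappa$, so bounds for b-SUITOR in terms of $\kappa$ carry over to MCE. Only the order of the weights matters. We therefore give the edges independent uniform *arrival times* $t(e)\in(0,1)$, with heavier edges arriving earlier.

Let $M$ be the greedy b-MATCHING. By induction on time, a b-MATCHING equals $M$ if every edge outside it is preceded by $b(v)$ of its edges at some endpoint $v$. The *residual* $r_t(v)$ is $b(v)$ minus the number of edges accepted at $v$ by time $t$. A vertex is *active* if its residual is positive, and *saturated* otherwise.

For an endpoint $v$ of $e$, put $x(v,e)=1$ if $v$ is active just before $e$ arrives, and $x(v,e)=0$ otherwise. An edge $f=uv$ is *available at* $v$ if $x(u,f)=1$. The edges of $M$ at $v$ are the first $b(v)$ edges available at $v$, or all of them if there are fewer.

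### A. The b-SUITOR algorithm

In each synchronous round, every vertex $u$ proposes along its $b(u)$ earliest eligible edges, or all of them if there are fewer. Every vertex $v$ keeps its $b(v)$ earliest proposals and annuls the rest. Initially all edges are eligible. Afterwards $e=uv$ is eligible for $u$ if, in the previous round, $v$ received fewer than $b(v)$ proposals earlier than $e$. The algorithm stops when nothing is annulled. Once the adjacency lists are sorted, a round has depth $O(\log n)$.

Define bits by $x_0\equiv1$ and

$$x_{j+1}(v,e)=1\iff \#\{f=uv:\ t(f)<t(e),\ x_j(u,f)=1\}<b(v).\tag{1}$$

We call $j$ the *step*. The vector $x$ is a fixed point of (1), and by induction on time $x_j=x$ for large $j$.

*Lemma 2.1:* If $x_{2k-2}=x$, then b-SUITOR stops by round $k$. Whenever it stops, the proposals lie on exactly the edges of $M$.

*Proof:* The map (1) reverses inequalities and $x_2\le x_0$, so $x_{2k}\le x_{2k-2}$ for all $k$. We claim that $e=uv$ is eligible for $u$ in round $k$ exactly when $x_{2k-2}(v,e)=1$.

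If this holds for $k$, then $u$ proposes along $e$ exactly when also $x_{2k-1}(u,e)=1$. The first $b(v)$ edges $f=uv$ at $v$ with $x_{2k-1}(u,f)=1$ have $x_{2k}(v,f)=1$, and hence $x_{2k-2}(v,f)=1$. So they are the proposals that $v$ keeps, which gives the claim for $k+1$.

If $x_{2k-2}=x$, the proposals of round $k$ are the edges of $M$, and none is annulled. Since eligible sets only shrink, a round without annulments would repeat forever. This gives the second statement. ■

### B. Stability and concentration

When we compare two runs of GREEDY, an edge present in both *changes* if exactly one run accepts it. The next lemma allows any nonnegative integer capacities.

*Lemma 2.2:* (a) For two capacity vectors on the same ordered graph, the $\ell_1$ distance between the residual vectors never increases.

(b) Delete a set $F$ of edges. Then at most $4|F|$ of the remaining edges at any one vertex change. At most $2|F|$ changed edges meet the set of vertices whose degree is at most their capacity.

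*Proof:* Let $\delta(u)$ be the absolute difference of the residuals of $u$. A changed edge has an endpoint, its *cause*, that is saturated in the rejecting run and active in the other. The edge lowers $\delta$ by one at its cause, and raises $\delta$ by at most one at its other end. This proves (a).

For (b) it suffices to delete one edge, after which $\sum_u\delta(u)\le2$. Let $T$ be a vertex set. As long as no vertex of $T$ is a cause, $\sum_{u\notin T}\delta(u)$ never increases, and it drops with each changed edge meeting $T$. So there are at most two such edges.

Vertices of degree at most their capacity are never causes, which gives the second bound. With $T=\{v\}$, at most two edges at $v$ change before $v$ is saturated in one of the runs. At most $\delta(v)\le2$ change afterwards. ■

We use the following form of the Chernoff bound. Let $N$ be a sum of independent indicators with mean $A$, or a counting process with integrated intensity $A$. Then

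$$A/2-y\le N\le 2A+y\quad\text{with probability at least }1-2\exp(-y).\tag{2}$$

This follows from Markov's inequality, since $\exp(N-2A)$ and $\exp(A/2-N)$ have expectation at most one.

## III. A LOWER BOUND ON PARALLEL DEPTH

Let $b$ be large. Put $g=\sqrt{b\ln b}$, $d=\lceil C_0g\rceil$ for a large constant $C_0$, and $\ell=\lfloor b/(4d)\rfloor$. The graph $G_b$ has layers $V_{-1},V_0,\dots,V_\ell$ of sizes $N_{-1}=b$ and $N_i=b-id$ for $i\ge0$. Consecutive layers are completely joined. Every vertex has capacity $\min\{b,\deg(v)\}$, so the two outer layers never reject an edge.

Consider the following *layered selection*. Each vertex of $V_0$ selects its $b$ earliest edges. Then, for $i=1,\dots,\ell-1$, each $v\in V_i$ selects its earliest edges to $V_{i+1}$ until it lies on $b$ selected edges. Let $m_i$ be the number of selected edges between $V_i$ and $V_{i+1}$.

*Lemma 3.1:* With probability at least $1-1/b$, the layered selection equals $M$ and $m_i=bN_i-m_{i-1}$ for $1\le i<\ell$.

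*Proof:* Put $m_i^*=b(N_i+N_{i+1})/4$ and $\theta_i=m_i^*/(N_iN_{i+1})$. Then

$$m_{i-1}^*+m_i^*=bN_i,\qquad \tfrac12\le\theta_i\le\tfrac23,\qquad \theta_{i+1}-\theta_i\ge \frac d{2b}.$$

Let $\tau(v)$ be the time of the last edge that $v$ selects. Each estimate below follows from Hoeffding's inequality with failure probability at most $b^{-10}$. The implied constants depend on neither $i$ nor $C_0$, once $b$ is large.

A vertex $v\in V_0$ selects $bN_1/(2b-d)\pm O(g)$ edges to $V_1$, and $\tau(v)=b/(2b-d)\pm O(g/b)=\theta_0\pm O(g/b)$. Also $\mathbb E m_0=m_0^*-bd^2/(4(2b-d))$. Hence $m_0=m_0^*\pm O(bg)$.

Suppose the selection has succeeded through $V_{i-1}$. The recurrence gives $|m_{i-1}-m_{i-1}^*|=|m_0-m_0^*|$, so errors do not accumulate. Given their sizes, the subsets of $V_i$ chosen by the vertices of $V_{i-1}$ are independent and uniform. So each $v\in V_i$ receives $m_{i-1}^*/N_i\pm O(g)$ edges and must select $\theta_iN_{i+1}\pm O(g)$ more. It can do so, and $\tau(v)=\theta_i\pm O(g/b)$.

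For large $C_0$, all values of $\tau$ in $V_{i-1}$ are therefore smaller than all those in $V_i$. So all $b$ selected edges at a selecting vertex $v$ arrive by time $\tau(v)$. Every unselected edge was passed over by such a vertex and arrives after its $\tau$. Hence the selection is $M$. ■

In a distributed algorithm, each vertex initially knows the graph, the capacities, shared random bits, and the weights of its own edges. In a round it exchanges arbitrary messages with its neighbors. At the end it reports which of its edges are in the solution.

*Theorem 3.2:* The bipartite graph $G_b$ has $O(b^{3/2})$ vertices. With random weights, any distributed algorithm that runs for at most $\ell-2=\Theta(\sqrt{b/\log b})$ rounds on $G_b$ returns $M$ with probability $O(b^{-1/2})$. In particular, b-SUITOR takes $\Omega(\sqrt{b/\log b})$ rounds with probability $1-O(b^{-1/2})$. The same holds for MCE with demands $\min\{b,\deg(v)\}$ on a graph with $O(b^{3/2})$ vertices.

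*Proof:* The number $m_0$ depends only on the edges at $V_0$. It is a sum of independent hypergeometric variables of variance $\Theta(b)$, so it takes any given value with probability $O(b^{-1/2})$. After $\ell-2$ rounds the outputs in $V_\ell$ are independent of $m_0$. On the event of Lemma 3.1, correct outputs determine $m_{\ell-1}$ and hence $m_0$. This proves the first claim. A round of b-SUITOR consists of two exchanges between neighbors, so the second follows from Lemma 2.1.

For MCE, let $\Delta_i<2b$ be the degree in layer $V_i$. Add $b-\max\{0,\Delta_i-b\}$ new vertices, each joined to all of $V_i$. With the stated demands, MCE gives the new vertices capacity zero and the old vertices their capacities in $G_b$. The distances between layers are unchanged, so the same argument applies. ■

## IV. AN UPPER BOUND ON PARALLEL DEPTH

Let $n$ be large, and put $L=\lceil\ln^2n\rceil$ and $\rho=L^{-4}$. An event is *very likely* if it fails with probability $\exp(-\Omega(L))$. We may intersect polynomially many such events.

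An edge is *live* at time $t$ if it has not arrived and both ends are active. Its ends are then *live neighbors*. Let $\lambda_t(u)$ be the number of live edges at $u$. It is nonincreasing in $t$.

*Lemma 4.1:* Fix $u$ and times $0\le s<s'<1$. Very likely $u$ gains at least $\frac{s'-s}{2(1-s)}\lambda_{s'}(u)-L$ edges of $M$ during $(s,s']$.

*Proof:* The vertex gains edges with intensity $\lambda_t(u)/(1-t)$. Apply (2). ■

### A. Few neighbors are about to saturate

Fix a time $s$, and write $r=r_s$ and $\lambda=\lambda_s$. An active vertex $u$ is *critical* if

$$r(u)\le L^{-10}\sqrt{s\lambda(u)}.$$

We will separate large and small live degrees by sampling. Let $R$ contain each vertex independently with probability $1/2$, independently of the times. For a parameter $Q$, let $S$ be the set of vertices with at most $Q/s$ live neighbors in $R$ at time $s$.

*Lemma 4.2:* Fix $s$, $Q$ and a vertex $v$. Let $\Lambda$ be the number of live neighbors of $v$ in $S$ at time $s$, and let $X$ be the number of them that are critical. Very likely $X\le L^{-5}\Lambda+2L$.

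*Proof:* Call a quantity *tiny* if it is $\exp(-\Omega(L^2))$.

*Step 1: a short time interval.* Put $\varepsilon=s/L^3$, and define $s_0$ by $(s-s_0)/(1-s_0)=\varepsilon$. Condition on the history up to $s_0$. The active vertices, live edges and residuals form a new instance with positive capacities, which we again call $b$. We may assume that it contains $v$. After rescaling, its times are independent and uniform, and the time of interest is $\varepsilon$. The number $s$ in the definitions above keeps its value.

Give every vertex outside $R$ an independent uniform color in $\{0,\dots,L\}$. Among the $\Lambda$ neighbors being counted, let $\Lambda_R$ lie in $R$ and let $\Lambda_0$ have color 0. Put $W=\Lambda_R+2(L+1)(\Lambda_0+L^2)$. By (2), except with tiny probability,

$$\Lambda\le W\le4\Lambda+5L^3.\tag{3}$$

*Step 2: hiding edges.* Fix a tuple $P=(u_1,\dots,u_L)$ of distinct neighbors of $v$. In Steps 2 and 3 we consider the *relaxed run*, in which the vertices of $P$ have infinite capacity. If $z\notin P\cup\{v\}$ has color $i\ge1$ and is adjacent to $u_i$, call $e_z=zu_i$ its *hidden edge*. All other edges are *visible*.

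We reveal $R$, the colors and the visible times. We then decide the visible edges up to time $\varepsilon$ in order, reading hidden times only as follows. Call $z$ *unread* if it has a hidden edge whose time has not been read. Call it *uncertain* if, in addition, exactly $b(z)-1$ visible edges at $z$ have been accepted.

When a visible edge arrives, we reject it if it has a saturated endpoint that is not uncertain. Otherwise we read the hidden times of its uncertain endpoints and then decide it. An unread vertex $z$ never has more than $b(z)-1$ accepted visible edges. So we always know whether a vertex that is not uncertain is saturated, and the procedure is well defined.

At every stage the unread times are independent and uniform, given what has been revealed. Let $\mathcal G$ be the information revealed by the end, and let $U_i$ be the number of unread vertices of color $i$. An unread hidden edge is accepted by time $\varepsilon$ exactly when it arrives by then. Thus $b(u_i)$ minus the number of edges accepted at $u_i$ equals $a_i-Y_i$, where $a_i$ is determined by $\mathcal G$, and the $Y_i\sim\mathrm{Bin}(U_i,\varepsilon)$ are independent given $\mathcal G$.

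*Step 3: many vertices stay unread.* We claim that, except with tiny probability,

$$U_i\ge\lambda_\varepsilon(u_i)/(9L)-2L^2\quad\text{for all }i.\tag{4}$$

All estimates in this step use (2) with $y=L^2$. Let $A$ be the set of vertices of color $i$ whose hidden edge is live at time $\varepsilon$. The relaxed run is independent of $R$ and the colors, so $|A|\ge(\lambda_\varepsilon(u_i)-L)/(4(L+1))-L^2$.

Suppose $z\in A$ is read when the edge $zz'$ arrives. Then $z$ has residual one and stays active, so the edge is rejected. By the reading rule, $z'$ was both unread and saturated. We call such an arrival a *conflict*, and bound the number of conflicts.

For $z\notin P$, consider at time $t$ its unread neighbors $z'$ for which $zz'$ has not arrived. Suppose there are $\nu$ of them, of which $\nu_t(z)$ have hidden time at most $\varepsilon$. At all of the at most $n^2$ stages we have $\nu_t(z)\le2\varepsilon\nu+L^2$. If $z$ is active, the other $\nu-\nu_t(z)$ are live neighbors of $z$. Hence $\nu_t(z)\le4\varepsilon\lambda_t(z)+2L^2$. Moreover $z$ gains at most one edge while its residual is one, so

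$$\int_0^\varepsilon \mathbf 1\{r_t(z)=1\}\frac{\lambda_t(z)}{1-t}\,dt\le 2+2L^2.$$

Now consider the filtration that knows from the start $R$, the colors, and the edges accepted by time $\varepsilon$ together with their times. This information determines $A$. Given it, the other times are independent. Each is uniform after the earlier of $\varepsilon$ and the first saturation of an endpoint. So an edge with a saturated endpoint arrives with intensity $1/(1-t)$.

Which vertices are unread at time $t$ is determined by the arrivals up to $t$. Hence conflicts have integrated intensity at most

$$\sum_{z\in A}\int_0^\varepsilon\mathbf 1\{r_t(z)=1\}\frac{\nu_t(z)}{1-t}\,dt=O(\varepsilon L^2|A|)=O(|A|/L).$$

So at most $|A|/2+L^2$ vertices of $A$ are read, and (4) follows.

*Step 4: a moment bound.* Let $Y\sim\mathrm{Bin}(U,\varepsilon)$, $\mu=\varepsilon U$ and $w=4L^{-8}\sqrt\mu$. For every integer $a$,

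$$\Pr[a-w\le Y<a]\le\max\{L^{-6}\Pr[Y<a],\ \exp(-L^2/2)\}.\tag{5}$$

To see this, we may assume $w\ge1$, so $\sqrt\mu\ge L^8/4$. If $a\le\mu-L\sqrt\mu$, use the binomial lower tail bound. Otherwise, note that

$$\frac{\Pr[Y=j-1]}{\Pr[Y=j]}=\frac{j(1-\varepsilon)}{(U-j+1)\varepsilon}\ge1-O(L/\sqrt\mu)\quad\text{for }\mu-2L\sqrt\mu\le j\le U.$$

Shifting the interval $[a-w,a)$ down by an integer at most $\sqrt\mu/L$ thus loses only a constant factor in probability. There are $\Omega(L^7)$ disjoint such shifts, which proves (5).

Let $E_P$ be the event that, in the true run, all $u_i$ are live neighbors of $v$ in $S$. Let $E_P'\subseteq E_P$ be the event that they are also all critical. All $u_i$ are active exactly when $Y_i<a_i$ for all $i$, and then the true and relaxed runs agree. The other conditions in $E_P$, and the value of $W$, are determined by $\mathcal G$ when evaluated in the relaxed run. This is because all edges at $v$, and at vertices outside $P$ that lie in $R$ or have color 0, are visible, as are all edges inside $P$.

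On $E_P'$ we have $\lambda(u_i)\ge L^{20}$. Then (4) gives $\mu_i:=\varepsilon U_i\ge s\lambda(u_i)/(10L^4)$, and so $1\le a_i-Y_i\le4L^{-8}\sqrt{\mu_i}$. By (5) and conditional independence,

$$\mathbb E[W^{-L}\mathbf 1_{E_P'}]\le L^{-6L}\,\mathbb E[W^{-L}\mathbf 1_{E_P}]+\text{tiny}.$$

Sum over the at most $n^L=\exp(O(L^{3/2}))$ tuples. Using (3) and $\Lambda/W\le n$, we obtain

$$\mathbb E\big[W^{-L}X(X-1)\cdots(X-L+1)\big]\le2L^{-6L}.$$

By Markov's inequality, very likely $X\le L+3L^{-6}W$. Now apply (3). ■

### B. The structure of a window

A *window* is an interval $(s,s']$, and we put $q=(s'-s)/(1-s)$. Let $H$ consist of the edges that are live at time $s$ and arrive in the window. Given the history up to $s$, each live edge lies in $H$ independently with probability $q$. So very likely

$$q\lambda(u)/2-L\le\deg_H(u)\le2q\lambda(u)+L\quad\text{for all }u.\tag{6}$$

Let $C=\{u:\deg_H(u)>r(u)\}$ and $B=C\setminus S$. Only vertices of $C$ can reject an edge of $H$. An edge of $H$ with exactly one end in $C$ is *safe*, and $\sigma(v)$ is the number of safe edges at $v\in C$.

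The window is *good* if the following two conditions hold.

- (W1) Every $v\in C$ has at most $\rho\sigma(v)+3L$ neighbors in $H$ that lie in $C\setminus B$.
- (W2) For some $D\ge L^6$, every $w\in B$ has $\sigma(w)\ge D$, and every vertex has at most $\rho D$ neighbors in $H$ that lie in $B$.

Condition (W2) holds trivially when $B$ is empty. Let $B'$ be the set of active $u\notin S$ with $r(u)\le2q\lambda(u)+L$. The window is *crowded* if $|B'|>Q/L^5$.

*Lemma 4.3:* Fix a window and $Q\ge L^{36}$ with $q\le s/(L^{11}\sqrt Q)$. Very likely (W1) holds. If also $qQ/(4s)\ge L^6$, then very likely the window is good or crowded.

*Proof:* By (2), very likely every $u\in S$ has $s\lambda(u)\le5Q$. For $u\in C\cap S$, (6) then gives $r(u)\le5L^{-11}\sqrt{s\lambda(u)}+L$. So $u$ is either critical or *light*, meaning that $s\lambda(u)\le L^{23}$. A light vertex has $q\lambda(u)\le L^{-6}$.

Fix $v$, and consider its $\Lambda$ live neighbors in $S$. Call one *threatened* if it is critical, or if it is light and has an edge in $H$ that avoids $v$. The expected number of such edges is at most $L^{-6}\Lambda$, and each accounts for at most two vertices. With Lemma 4.2, very likely at most $2L^{-5}\Lambda+4L$ neighbors are threatened.

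Being threatened does not depend on which edges at $v$ lie in $H$. Very likely, then, $H$ joins $v$ to at most $4L^{-5}q\Lambda+2L$ threatened neighbors and to at least $q\Lambda/4-2L$ unthreatened ones. The latter lie outside $C$, since a vertex of $C$ has at least two edges in $H$. This gives (W1).

Now put $D=qQ/(4s)$, and suppose that the window is not crowded. By (6), $B\subseteq B'$. The set $B'$ is determined by $R$ and the history up to $s$. So very likely each vertex has at most $2qQ/L^5+L\le\rho D$ neighbors in $H$ that lie in $B'$. For $w\in B$, (6) and (W1) give

$$2D-L\le\deg_H(w)\le(1+\rho)\sigma(w)+3L+\rho D.$$

Hence $\sigma(w)\ge D$. ■

### C. A good window takes few steps

The bit $(v,e)$ is *wrong* at step $j$ if $x_j(v,e)\ne x(v,e)$. Time $s$ is *settled at step* $k$ if no bit of an edge with $t(e)\le s$ is wrong at any step $j\ge k$. Put $K=50L$.

*Lemma 4.4:* Condition on $R$, the history up to $s$, and the edge set of $H$, and suppose that the window is good. Very likely the following holds for every $k$: if $s$ is settled at step $k$, then $s'$ is settled at step $k+K+4$.

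*Proof:* Rescale the times of $H$ to be independent and uniform in $(0,1)$. In this proof all edges, including those of $M$, are edges of $H$ unless stated otherwise. Thus $M$ is the greedy solution on $H$ with capacities $r$.

Suppose $s$ is settled at step $k$. The bits of vertices saturated at time $s$ are right from step $k+1$ on. From step $k+2$ on, the bits of the other vertices within the window obey (1) with capacities $r$, counting only edges of $H$. In particular, on $H$ only vertices of $C$ can have wrong bits from then on. It suffices to exclude wrong bits on $H$ at steps $j\ge k+K+3$, since one more step corrects the remaining bits of the window.

*Step 1: an error needs many earlier errors.* For an edge $e$ at $v$ and a set $A$ of edges available at $v$, define the *offset*

$$o(A,e)=\#\{f\in A\cap M:t(f)>t(e)\}+\#\{f\in A\setminus M:t(f)<t(e)\}.$$

Note that $A\cap M$ is an initial segment of $A$ in time. Suppose $(v,e)$ is wrong at step $j\ge k+3$. A *predecessor* is a bit $(u,f)$, with $f=uv$ earlier than $e$, that is wrong at step $j-1$.

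We claim that there are at least $\max\{1,o(A,e)\}$ predecessors. If $A$ is the set of safe edges at $v$, we claim that this many predecessors also have $x(v,f)=1$.

First suppose $x(v,e)=1$, and let $i<r(v)$ available edges precede $e$. At least $r(v)$ earlier edges appear available at step $j-1$. So there are at least $r(v)-i\ge\max\{1,o(A,e)\}$ predecessors, all with $x(v,f)=1$.

Next suppose $x(v,e)=0$. The $r(v)$ edges of $M$ at $v$, together with $o(A,e)$ edges of $A\setminus M$, are available and precede $e$. Fewer than $r(v)$ of them appear available, so at least $o(A,e)+1$ give predecessors. A safe edge never gives a predecessor. So if $A$ is the safe set, these predecessors all lie on edges of $M$. This proves the claim.

*Step 2: weighted chains.* Call an edge $vw$ with $w\in B$ *firm at* $v$ if some later safe edge at $w$ lies in $M$. Firm edges and safe edges at $v$ are available at $v$.

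For $v,w\in C$, give the arc $v\to w$ along $e=vw$ the weight $1/\max\{1,o(A,e)\}$. Here $A$ is the set of firm edges at $v$ if $v\notin B$ and $w\in B$, and the set of safe edges at $v$ otherwise.

A *chain* is a walk of $K$ arcs inside $C$ with strictly increasing times, in which every arc that enters a vertex $w\in B$ along an edge $e$ has $x(w,e)=1$. Let $Z$ be the sum, over all chains, of the product of the arc weights.

Suppose some bit on $H$ is wrong at a step $j\ge k+K+3$. Starting from it, move $K+1$ times to a uniformly random predecessor. At a vertex $v\in B$, choose only among predecessors with $x(v,f)=1$. Read a bit $(u,uv)$ as the arc $u\to v$.

The first $K$ chosen bits, in reverse order, form a chain. By Step 1, each choice made from one of these bits has probability at most the weight of its arc. The last choice has at most $n$ values. Hence $Z\ge1/n$, and it remains to show that very likely $Z<1/n$.

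*Step 3: one chain.* Very likely, for every $v\in C$ with $\sigma(v)\ge L^5$, the times of the safe edges at $v$ leave no gap in $(0,1)$ longer than $L/\sigma(v)$. Call this event $\mathcal E$. Classify the arcs $v\to w$ of a chain into four types:

1. $v,w\notin B$ and $\sigma(v)<L^5$.
2. $v\in B$; or $v,w\notin B$ and $\sigma(v)\ge L^5$.
3. $v\notin B$, $w\in B$, and at most $4K$ later safe edges at $w$ lie in $M$.
4. $v\notin B$, $w\in B$, and more than $4K$ later safe edges at $w$ lie in $M$.

Fix a walk with distinct edges, and fix its sequence of types. Let $F$ be its edges of types 1 to 3. Condition on all times outside $F$. No edge of $F$ is safe, so this determines $\mathcal E$, as well as the greedy solution $M^-$ on $H-F$. By Lemma 2.2, $M$ and $M^-$ differ on at most $2K$ safe edges. Let $o^-$ denote offsets of safe sets computed from $M^-$. As a function of $t(e)$, such an offset takes each value on at most two gaps. Assume $\mathcal E$.

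If there are $p$ edges of type 1, their times increase along the walk with probability $1/p!$.

An arc of type 2 has weight at most $1/\max\{1,o^--2K\}$, with the offset taken at $v$. The integral of this bound over $t(e)$ is $O(KL/\sigma(v))$.

An arc of type 3 has $x(w,e)=1$, so all earlier safe edges at $w$ lie in $M$. Hence $o^-\le6K$ at $w$. This has probability $O(KL/D)$.

For type 4, draw fresh independent times for $F$, and mark the resulting run with primes. Compare both runs with the run on $H-F$. They differ from each other on at most $4K$ safe edges, and on at most $8K$ edges outside $F$ at any vertex. So an edge $e$ of type 4 is still firm in the new run.

Since $H$ is simple, at most $4K$ edges at $v$ outside $F$ gain or lose firmness. Counting these, the edges of $F$, and the changed edges, the offset of $e$ moves by at most $13K$. The weight of the arc is therefore at most

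$$c'(v,e)=\frac{\mathbf 1\{e\text{ is firm at }v\text{ in the new run}\}}{\max\{1,\ o'-13K\}},$$

where $o'$ is the offset of $e$ with respect to the firm edges at $v$ in the new run.

Given the times outside $F$, these bounds involve disjoint sets of independent times. The new run has the same law as the original one, for which we write $c$ in place of $c'$. So this walk and type sequence contribute to $\mathbb E[Z\mathbf 1_{\mathcal E}]$ at most

$$\frac1{p!}\prod_{\text{type }2}O\Big(\frac{KL}{\sigma(v)}\Big)\prod_{\text{type }3}O\Big(\frac{KL}D\Big)\ \mathbb E\prod_{\text{type }4}c(v,e).$$

*Step 4: summing.* Use $1/p!\le\exp(64L)(64L)^{-p}$, and sum over walks inside the expectation. For a fixed vertex $v$, the factors of the arcs leaving $v$ add up as follows.

- Type 1: there are at most $4L$ arcs by (W1), for a total of at most $1/16$.
- Type 2: there are at most $5\rho\sigma(v)$ arcs by (W1) and (W2), for a total of $O(\rho KL)=O(L^{-2})$.
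- Type 3: there are at most $\rho D$ arcs, for a total of $O(L^{-2})$.
- Type 4: in every outcome, each offset value occurs at most twice among the firm edges at $v$. The total is $O(K+\log n)=O(L)$.

An arc of type 4 is followed by one of type 2, unless it is last. Such a pair contributes $O(1/L)\le16^{-2}$. There are at most $n$ starting vertices and $4^K$ type sequences, so

$$\mathbb E[Z\mathbf 1_{\mathcal E}]\le n\,4^K\exp(64L)\,16^{-K}\,O(L)\le\exp(-4L).$$

Markov's inequality completes the proof. ■

### D. The number of rounds

*Theorem 4.5:* There is an absolute constant $c$ with the following property. On every simple graph with $n$ vertices, for all capacities or demands, and with independent weights from one continuous distribution, synchronous b-SUITOR and MCE stop within

$$O\big(\min\{\sqrt{\kappa+1},\ n^{1/3}\}\log^cn\big)$$

rounds with probability $1-n^{-\Omega(\log n)}$.

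*Proof:* Measure time by $\xi=\ln(s/(1-s))$. Very likely all edges arrive with $|\xi|<L$. By Lemmas 2.1 and 4.4, it suffices to cover this range by few good windows. We choose them from polynomially many dyadic intervals, so we may assume that all the very likely events hold for all of them.

A window of $\xi$-length $h\le1$ has $q=s'(1-\exp(-h))$, so $sh/2\le q\le2sh$. Let $h(Q)$ be the largest power of two not exceeding $1/(2L^{11}\sqrt Q)$. Lemma 4.3 applies to all windows of length at most $h(Q)$.

*The bound in $\kappa$.* Take $Q=L^{36}(\kappa+1)$ and windows of length $h(Q)$. Let $u\in C$. If $b(u)\le\kappa$, then Lemma 4.1 on $(0,s]$ gives $s\lambda(u)\le2\kappa+2L$. Otherwise $\deg(u)-b(u)\le\kappa$. Since accepted edges are not live,

$$\lambda(u)\le\kappa+r(u)\le\kappa+2q\lambda(u)+L,$$

and the same bound follows. In both cases $u\in S$. So $B$ is empty and every window is good. There are $2L/h(Q)=\sqrt{\kappa+1}\,L^{O(1)}$ windows.

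*The bound in $n$.* Every window of length $h_0=h(n)$ is good for the parameter $Q=n$, because then $S$ contains all vertices.

Now take $Q=n^{2/3}$. Start with the windows of length $h(Q)$, and repeatedly bisect every crowded window longer than $h_0$. We have $h_0Q\ge n^{1/6}/L^{O(1)}\ge8L^6$. So by Lemma 4.3 every final window is good for one of the two parameters.

It remains to count the crowded windows of a given length $h\ge h_0$. Suppose $u\in B'$ for the window starting at $\xi$. Then $r(u)\le4sh\lambda(u)+L$, and $sh\lambda(u)\ge h_0Q\ge L$.

The live degree of $u$ at $\xi+64h$ is at most $\lambda(u)/2$. Otherwise, by Lemma 4.1, $u$ would gain at least $8sh\lambda(u)-L>r(u)$ edges, which is impossible. Hence each vertex lies in $B'$ for $O(\log n)$ windows of length $h$, and only $O(nL^5\log n/Q)$ of these windows are crowded.

There are $O(\log n)$ lengths, so the final number of windows is $n^{1/3}L^{O(1)}$. ■

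*Corollary 4.6:* For $1\le k\le n$, the largest median number of rounds of synchronous b-SUITOR, or of MCE, over simple $n$-vertex graphs with $\kappa\le k$ and random weights is $\min\{\sqrt k,n^{1/3}\}$ up to factors polylogarithmic in $n$.

*Proof:* The upper bound is Theorem 4.5. For the lower bound, apply Theorem 3.2 with $b$ a small constant multiple of $\min\{k,n^{2/3}\}$, and add isolated vertices. If this minimum is bounded, the lower bound is trivial. ■

## V. HARDNESS FOR GENERAL PARALLEL ALGORITHMS

Theorem 3.2 does not cover algorithms with global communication. For these we use the class CC of problems reducible to the evaluation of comparator circuits, which is conjectured not to lie in NC [3], [11]. Deciding whether a given vertex is covered by the lexicographically first maximal matching of a bipartite graph is CC-complete under $\mathrm{AC}^0$ reductions [3]. That matching is the greedy matching for the lexicographic edge order.

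*Theorem 5.1:* Suppose that an algorithm with polynomial work and polylogarithmic depth returns the greedy b-MATCHING, for every simple graph and all capacities, with probability at least $3/4$ over a uniformly random edge order. Then every problem in CC has a bounded-error randomized algorithm with polynomial work and polylogarithmic depth.

*Proof:* We are given a graph with ordered edges $g_1,\dots,g_p$, where $p$ is large, and a non-isolated vertex $z$. For $g_k=uv$, let $\alpha_{k,u}$ and $\alpha'_{k,u}$ indicate that $u$ is unmatched just before and just after GREEDY examines $g_k$. With $\gamma_k=\min\{\alpha_{k,u},\alpha_{k,v}\}$, we have $\alpha'_{k,u}=\alpha_{k,u}-\gamma_k$.

Put $J=100p$, $\eta=1/(3p+2)$ and $N=p^6/\eta$. For each $k$ and each $u\in g_k$, create blocks $X_{k,u}$ and $Y_{k,u}$ of $JN$ vertices each. Join the two $X$-blocks of $g_k$ completely. Place an $N$-regular bipartite graph between $X_{k,u}$ and $Y_{k,u}$. Place another between $Y_{j,u}$ and $X_{k,u}$ whenever $g_j,g_k$ are consecutive edges at $u$. Call $Y_{k,u}$ *terminal* if $g_k$ is the last edge at $u$.

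For the analysis, define thresholds

$$\theta(X_{k,u})=\eta(3k+\alpha'_{k,u}+\gamma_k/J),\qquad\theta(Y_{k,u})=\eta(3k+2-\alpha'_{k,u}).$$

They are nondecreasing along the blocks of each $u$. The smaller threshold of the two $X$-blocks of $g_k$ is $\eta(3k+\gamma_k/J)$. Let $M^*$ consist of the edges that arrive before the thresholds of both ends. Adding the contributions of the adjacent blocks shows that the expected $M^*$-degree of a vertex is $p^6(a+\gamma_k/J)$, where $a$ is as follows.

| Block | $a$ |
|---|---|
| $X_{k,u}$, with $g_k$ the first edge at $u$ | $3kJ+3k+1$ |
| $X_{k,u}$, with $g_j$ the previous edge at $u$ | $3kJ+3k+3j+2$ |
| $Y_{k,u}$, not terminal | $6k+2$ |
| $Y_{k,u}$, terminal | $3k+\alpha'_{k,u}$ |

Give the nonterminal vertices capacity $p^6a$, and the terminal vertices capacity $N$. These capacities do not involve the unknown indicators, so the instance can be built in NC.

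By Hoeffding's inequality, with probability $1-o(1)$ every $M^*$-degree is within $O(p^4\sqrt{\log p})$ of its mean. It is then within $2p^6/J$ of $p^6a$.

Let $b^*$ be the $M^*$-degree on nonterminal vertices, and $N$ on terminal ones. Every edge outside $M^*$ arrives after the threshold of a nonterminal endpoint. So $M^*$ is the greedy solution for $b^*$.

There are $4pJN$ vertices, and hence $\|b-b^*\|_1\le0.08\,p^6JN$. By Lemma 2.2(a), the average degree of $M$ in the terminal block $Y_{k,z}$ is within $0.1\,p^6$ of $p^6(3k+\alpha'_{k,z})$. Rounding reveals whether $z$ is matched. The random order can be generated in parallel, up to error $o(1)$, by sorting random keys. ■

## VI. CONCLUSIONS

On simple graphs with random weights, synchronous b-SUITOR and MCE have polylogarithmic depth whenever $\kappa$ is polylogarithmic. This includes the small values of $b$ used in the experiments of [8]. Large capacities average out the randomness in the weights, and the worst-case number of rounds grows as $\min\{\sqrt\kappa,n^{1/3}\}$, up to polylogarithmic factors. No distributed algorithm for the greedy solution improves on this by more than such factors.

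The power of the logarithm in Theorem 4.5 is large and has not been optimized, so the theorem does not predict running times at practical sizes. Its proof also uses the fact that the input is a simple graph. We leave the exact logarithmic factor, and the corresponding bounds for multigraphs and hypergraphs, open.
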